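# The secret-key capacity of a measuring relay of fixed size is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement between two users who send quantum systems over noiseless links to a relay, which measures them and announces the outcome. The users have free public communication and quantum memories of any finite size. We construct a one-parameter family of relays, each receiving 40 qubits per user, whose key capacity is a continuous but uncomputable function of the parameter. Hence no algorithmically generated family of converse bounds converges to the capacity on all rational members of this family. For every computable function $\varphi$, the family also contains a relay with a computable parameter and capacity exactly four bits that, for all large $m$, needs at least $\varphi(m)$ uses to reach rate $4-1/m$ with error $1/m$. No fixed number of feedback rounds attains the capacity of that relay. The proofs combine $\mathrm{MIP}^*=\mathrm{RE}$ with an entropy inequality for parity measurements and with one finite operator system that reads arbitrarily many constraints from the digits of a real number.

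## I. Introduction

In measurement-device-independent quantum key distribution (MDI-QKD), two users send signals to a station that measures them jointly and publishes the result [2]. Das, Bäuml, Winczewski and Horodecki [1] placed such stations within a general class of network devices, the multiplex quantum channels. They defined the key capacity of a multiplex channel assisted by local operations and classical communication (LOCC), bounded it for every device, and evaluated it for some symmetric ones.

One would like to complete this program by finding bounds that converge to the capacity of any given device. A modest version of the goal is to do so for two users, perfect links and one fixed signal dimension. Fixing the dimension matters. Hardness results for devices of growing size leave open that each dimension has its own finite formula, for instance through a cardinality bound on auxiliary systems.

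We show that even the modest goal cannot be met. Our relays all have the same input spaces and the same outcomes, and they differ in one real number. Computing their capacity would solve the halting problem.

Two obstacles are specific to fixed dimension. A bounded device must enforce unboundedly many constraints. Moreover, the capacity differences to be detected become arbitrarily small, so no fixed error, however small, can be tolerated in passing from constraints to key rates.

Section II states the results and relates them to earlier work. Section III fixes notation. Section IV converts linear operator equations into key rates, and Section V builds a universal system of such equations. Section VI derives the theorems, and Section VII discusses what remains open. The longer proofs are in the appendices.

## II. Summary of the main results

We construct two-user relays $\mathcal N_\beta$, $\beta\in[0,1]$, with noiseless links. Each measures 40 qubits from each user with a rank-one POVM. The outcome set is finite and independent of $\beta$, and the POVM entries are computable, real-analytic functions of $\beta$. Let $P(\beta)$ be the LOCC-assisted key capacity, with local memories of arbitrary finite dimension.

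**Theorem 1.** *The function $P$ is continuous and at most $4$. There is an algorithm that maps a Turing machine $M$ to rationals $\beta_M\in[0,1]$ and $\delta_M>0$ such that*
$$
P(\beta_M)=4\ \text{ if $M$ halts},\qquad P(\beta_M)\le 4-\delta_M\ \text{ otherwise}.
$$

**Corollary 1.** *No algorithm computes $P(\beta)$ to a prescribed accuracy from a rational $\beta$. If an algorithm lists valid upper bounds on $P(\beta)$ for each rational $\beta$, then for some rational $\beta$ their infimum exceeds $P(\beta)$.*

The next result concerns a single device whose capacity is known.

**Theorem 2.** *For every computable $\varphi:\mathbb N\to\mathbb N$ there is a computable $\beta$ with $P(\beta)=4$ and the following property. For all large $m$, every protocol over $\mathcal N_\beta$ with error at most $1/m$ and rate at least $4-1/m$ uses the relay at least $\varphi(m)$ times.*

Let $P^{(r)}(\beta)$ be the capacity when the uses form $r$ parallel batches of predetermined sizes, with LOCC between batches. The case $r=1$ is the capacity with classical pre- and postprocessing of Ref. [1].

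**Theorem 3.** *There is $c_1>0$ such that $P^{(r)}(\beta)\le 4-c_1^{\,r}$ for all $\beta$ and $r$. Thus no fixed number of rounds attains the capacity when $P(\beta)=4$.*

### A. Relation to prior works

Converse bounds for point-to-point, bidirectional and multiplex channels appear in Refs. [3], [4] and [1], respectively. Bennett, Harrow, Leung and Smolin [5] expressed the entanglement capacity of a unitary gate as a supremum over ancillas of unbounded size. Proposition 1 below is their argument applied to instruments. That initial entanglement can help an interaction goes back to Ref. [6]. Singh and Wilde [7] recently proved that one batch suffices for every finite-dimensional point-to-point channel. Theorem 3 shows that with two senders no finite number suffices in general.

Uncomputability is known for channels with memory [8], for certain entanglement-assisted tasks [9, 10] and for the unassisted quantum capacity [11]. It is also known for classical networks, where even individual capacities can be uncomputable numbers; see Ref. [12] and its references. These results do not concern two users with free two-way communication. In that setting the users could win any nonlocal game by talking, so $\mathrm{MIP}^*=\mathrm{RE}$ [13] does not apply directly.

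Fu, Miller and Slofstra [14] proved that exact membership in a quantum correlation set of constant size is undecidable. Undecidability of an exact test is compatible with approximation to every accuracy, which Theorem 1 excludes here.

Several ideas are borrowed. Rewarding senders for playing a game on random questions is due to Leditzky, Alhejji, Levin and Smith [15]. Storing an instance in the digits of a parameter follows Cubitt, Pérez-García and Wolf [16]. Section V is in the spirit of the embedding theorems of Higman and Slofstra [17]. Our use of Uhlmann's theorem follows Jain, Pereszlényi and Yao [18], and the conditioning argument for Theorem 3 follows Brandão and Harrow [19].

## III. Preliminaries

### A. Notations and definitions

Hilbert spaces are finite dimensional and logarithms are binary. We write $H$ for the von Neumann entropy, $h$ for the binary entropy and $E(\psi)$ for the entanglement entropy of a bipartite unit vector. Schatten norms are $\|\cdot\|_p$ and the operator norm is $\|\cdot\|$. An *involution* is a Hermitian operator with square $1$.

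A *linear system* in $k$ unknowns is a finite set of forms
$$R=\sum_{x=1}^k c_xg_x-c_0$$
with real coefficients, rescaled so that all have modulus at most $1/3$. A *solution* is a tuple of involutions on which every form vanishes.

An *$\eta$-solution* is a tuple of involutions together with an operator $\sigma\ge0$, $\|\sigma\|_2=1$, such that for all $x$ and $R$,
$$
\|[g_x,\sigma]\|_2\le\eta,\qquad \|R\|_\sigma\le\eta,\qquad\text{where }\|Y\|_\sigma:=\|Y\sigma\|_2 .
$$

Let $\mathcal W_n$ be the absolutely convex hull of the products of at most $n$ of the $g_x$. Each $w\in\mathcal W_n$ is a contraction with $\|[w,\sigma]\|_2\le n\eta$. Hence
$$
\|Y'Yw\|_\sigma\le\|Y'\|\big(\|Y\|_\sigma+n\eta\|Y\|\big).\tag{1}
$$

The constant $C$ may change from line to line. It and all implied constants depend only on the system under discussion, and never on $\beta$ or on dimensions of ancillas.

### B. Relays and secret key agreement

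A *relay* measures the systems received from Alice and Bob and broadcasts the outcome. This is the MDI channel of Ref. [1] with identity links.

An $(n,K,\varepsilon)$ protocol starts without entanglement and interleaves $n$ uses with LOCC. It ends with fidelity at least $1-\varepsilon$ to a private state carrying $\log K$ key bits. The capacity $P$ is the supremum of the rates $n^{-1}\log K$ achievable with vanishing error.

It is convenient to work with an *instrument*, by which we mean Kraus operators $L_z:AB\to A_oB_o$ whose index $z$ is announced. An instrument defines a rank-one relay as follows. The relay receives $A\hat A$ and $B\hat B$, with $\hat A\simeq A_o$ and $\hat B\simeq B_o$. It applies the instrument and then makes Bell measurements on $A_o\hat A$ and on $B_o\hat B$.

One use of the instrument simulates this relay by LOCC. Conversely, if the users send halves of local maximally entangled states as $\hat A$ and $\hat B$, the relay teleports the outputs back to them. The two devices therefore admit the same protocols.

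For a unit vector $\psi$ on $AA':BB'$, let $p_z$ and $\psi_z$ be the outcome probabilities and the normalized post-measurement vectors. The *gain* is
$$
\Delta(\psi)=\sum_zp_zE(\psi_z)-E(\psi).
$$

**Proposition 1.** *Suppose $\Delta$ is positive on some product vector. Then $P=\sup_\psi\Delta(\psi)$, where $A'$ and $B'$ are arbitrary. Every $(n,K,\varepsilon)$ protocol can be decomposed into branches in which the state $\psi_i$ before the $i$th use is pure, and*
$$
(1-\varepsilon)\log K-h(\varepsilon)\le\sum_{i=1}^n\mathbb E\,\Delta(\psi_i),\qquad \mathbb E\,E(\psi_i)\le(i-1)P.\tag{2}
$$

The proof is in Appendix A.

### C. Nonlocal games

A game has disjoint finite question sets for its two players and a rational distribution on question pairs $(q,q')$. Answers $\alpha,\alpha'$ are bit strings of a fixed length. A tuple $(q,q',\alpha,\alpha')$ is *losing* if $(q,q')$ can be asked and the answers are rejected.

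Call a game *perfect* if there are projective measurements $\{\Pi^q_\alpha\}$ on one finite-dimensional space with $\Pi^q_\alpha\Pi^{q'}_{\alpha'}=0$ for every losing tuple.

**Theorem ($\mathrm{MIP}^*=\mathrm{RE}$ [13, Sec. 12]).** *There is an algorithm mapping a Turing machine $M$ to a game $G_M$ with the following properties. If $M$ halts, $G_M$ is perfect. Otherwise every finite-dimensional entangled strategy wins $G_M$ with probability at most $1/2$.*

In the halting case, Ref. [13] provides a value-one strategy that is projective and consistent, meaning $(\Pi\otimes1)\psi=(1\otimes\Pi)\psi$ for each of its projections. Restricting these projections to the support of the reduced state gives the form above.

## IV. Entanglement and consistency tests

### A. Parity measurements

The relay will reward the users for passing a test. A joint test can itself create entanglement, however. If failing with probability $p$ created an amount of order $\sqrt p$ or $p\log(1/p)$, then occasional failure would be profitable for any finite reward. For a parity test the amount is only linear in $p$.

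**Lemma 1.** *Let $Z_A$ and $Z_B$ be local involutions. If the projective measurement of $Z_A\otimes Z_B$ on $\psi$ returns $-1$ with probability $p$, then its gain is at most $2p\log e\le 3p$.*

*Proof.* Regard bipartite vectors as matrices, and write $\psi=Y_++Y_-$ for the parity decomposition. The Ball–Carlen–Lieb inequality [20] states that, for $1\le s\le2$,
$$
\Big(\tfrac12\|Y_++Y_-\|_s^s+\tfrac12\|Y_+-Y_-\|_s^s\Big)^{2/s}\ge\|Y_+\|_s^2+(s-1)\|Y_-\|_s^2 .
$$
Since $Y_+-Y_-=(Z_A\otimes Z_B)\psi$ has the same singular values as $\psi$, the left side equals $\|\psi\|_s^2$. Equality holds at $s=2$. The derivative of $\|Y\|_s^2$ at $s=2$ is $-\tfrac{\ln2}{2}\|Y\|_2^2\,E(Y/\|Y\|_2)$. Comparing left derivatives gives
$$(1-p)E(\psi_+)+pE(\psi_-)-E(\psi)\le 2p/\ln 2,$$
where $\psi_\pm$ are the normalized components. ∎

### B. The relay of a linear system

Fix a linear system in $k$ unknowns. Alice's input $A$ has basis $|x,a\rangle$ and Bob's input $B$ has basis $|y,b\rangle$, with $x,y\in\{1,\dots,k\}$ and $a,b=\pm1$. The instrument returns these registers together with four new qubits for each user. It chooses one of the following $J$ tests uniformly at random and announces the choice.

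*Alice's copy tests.* There is one test for each function
$$f_i(x,a)=\delta_{xi}-1/k\quad(1\le i\le k),\qquad f_R(x,a)=c_xa-c_0/k\quad(R\text{ in the system}).$$
The test for $f$ supplies three ebits and applies the isometry
$$
|x,a\rangle\mapsto|x,a\rangle\sum_{t=\pm1}\sqrt{\tfrac{1+tf(x,a)}2}\;|t\rangle_{\rm Alice}|t\rangle_{\rm Bob}.
$$

*Bob's copy tests.* These are defined in the same way from the functions $\delta_{yi}-1/k$.

*The parity test.* The values $x$ and $y$ are measured and announced. If $x=y$, the product $ab$ is measured projectively and announced. The test fails if $x=y$ and $ab=-1$, in which case the new qubits are blank. Otherwise they hold four ebits.

For one of Alice's functions, viewed as a diagonal operator, put $d_f=\|\mathrm{Tr}_{AA'}(f|\psi\rangle\langle\psi|)\|_1$. Define $d_f$ symmetrically for Bob's functions. Let $p_{\rm fail}$ be the probability that $x=y$ and $a\ne b$.

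**Proposition 2.** *This instrument has the following properties.*

*(a) For every $\psi$,*
$$
\Delta(\psi)\le4-\frac1J\Big(p_{\rm fail}+\frac12\sum_fd_f^2\Big).\tag{3}
$$

*(b) If the system has a solution, then $P=4$.*

*(c) If $\Delta(\psi)\ge4-\delta$ with $\delta\le1$, then the system has a $C\delta^{1/8}$-solution in which $\sigma^2$ is Alice's reduced state.*

The proof is in Appendix B.

## V. A universal linear system

### A. From polynomial to linear equations

**Lemma 2.** *Consider finitely many real polynomials $F$ in $n$ involutions, and let $\Lambda$ be the sum of the lengths of all their monomials. There is a linear system in at most $22n+13\Lambda+16$ unknowns, including the original ones, with the following properties.*

*(a) If some tuple of involutions makes all the $F$ vanish, then the linear system has a solution.*

*(b) Every $\eta$-solution satisfies $\|F\|_\sigma\le C\eta$. Here $C$ depends only on the monomials and on a bound for the coefficients.*

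*Up to a common rescaling, the coefficients of the system are those of the $F$ and absolute constants. One of its equations has the form $3g+4g'=5g''$.*

The proof is in Appendix C.

### B. Programs

Take five involutions $D_1,\dots,D_5$ and define the *letters*
$$
\ell_0=1,\quad \ell_1=D_2,\quad\ell_2=D_3,\quad\ell_3=D_4,\quad \ell_{4,5}=\tfrac12(1\pm D_1),\quad\ell_{6,7}=\tfrac12(1\pm D_5).
$$

A *program* is a sequence $j_1,j_2,\dots$ in $\{0,\dots,8\}$. It builds words in the letters, starting from $W_0=1$. If $j_t\le7$, then $W_t=\ell_{j_t}W_{t-1}$. If $j_t=8$, the word $W_{t-1}$ is *checked* at position $t$, and $W_t=1$. Put
$$
\beta_t=\sum_{i\ge1}3j_{t+i}\,25^{-i}\in[0,1],\qquad\text{so that}\qquad 25\beta_{t-1}=3j_t+\beta_t .
$$
The *code* of the program is $\beta=\beta_0$.

We now give finitely many equations that force every checked word to vanish. Introduce 22 further variables $Q$, $S$, $\Gamma_s$, $\Omega_{js}$, with $s\in\{0,1\}$ and $0\le j\le8$. Each abbreviates $\tfrac12(g_1g_2+g_3g_4)$ for four involutions of its own, so each is a contraction. Informally, $Q$ holds the unread digits and $S$ holds the current word, while $\Gamma$ starts the program and $\Omega$ advances it. The equations are
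$$
\sum_s\Gamma_s^\dagger\Gamma_s=1,\qquad\sum_{j,s}\Omega_{js}^\dagger\Omega_{js}=1,\tag{4}
$$
$$
Q\Gamma_s=\beta\,\Gamma_s,\qquad(Q+3j)\Omega_{js}=25\,\Omega_{js}Q,\tag{5}
$$
$$
S\Gamma_s=\Gamma_s,\quad S\Omega_{js}=\Omega_{js}\ell_jS\ \ (j\le7),\quad S\Omega_{8s}=\Omega_{8s},\quad\Omega_{8s}S=0,\tag{6}
$$
$$
[\ell_i,\Gamma_s]=[\ell_i,\Omega_{js}]=0\quad(1\le i\le7).\tag{7}
$$
Let $\Sigma_\beta$ be the linear system that Lemma 2 assigns to (4)–(7), and let $\mathcal N_\beta$ be its relay.

*Size of the relay.* There are $n=93$ involutions. Each of the 140 equations (7) has at most 8 monomials, of length at most 3. The second equation in (4) has total length 288. Each of the other 43 equations has at most 12 monomials, of length at most 5. Thus $\Lambda\le6228$, and $\Sigma_\beta$ has at most $83026$ unknowns. We add unconstrained unknowns to make $k=2^{17}$. The instrument then has 18 input qubits and 22 output qubits per user, so the relay receives 40 qubits per user.

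*Continuity.* The gain depends on $\beta$ only through the conditional entropies $H(t|BB')$ of the bit $t$ in two copy tests; see (8). The underlying states change by $O(|\beta-\beta'|)$ in trace norm. By the Alicki–Fannes inequality [21], the gain is continuous in $\beta$ uniformly in $\psi$. Hence $P(\beta)$ is continuous.

**Proposition 3.** *Let $\beta$ be the code of a program.*

*(a) Suppose the program consists of zeros after a final check, and some choice of $D_1,\dots,D_5$ makes every checked word vanish. Then $\Sigma_\beta$ has a solution.*

*(b) In any $\eta$-solution of $\Sigma_\beta$, a word $W$ checked at a position at most $T$ satisfies $\|W\|_\sigma^2\le C\,T\,52^T\eta$.*

The proof is in Appendix D.

### C. Games as programs

Let $G_1,G_2,\dots$ be a finite or infinite list of games. Assign distinct positive integers $\nu$, in order, to the triples consisting of a game, a question and a position in the answer string.

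For arbitrary involutions $D_1,\dots,D_5$, define the following measurement procedures.

- To *load* a bit $b$, measure $D_1$, apply $D_2$ if the outcome is not $(-1)^b$, and then apply $D_3D_4$.
- To *query* $\nu$, load the string $10^\nu$ and then measure $D_5$.
- To *answer* a question $q$, query its indices in turn and report the $D_5$ outcomes as bits.

Every branch of the last procedure has a Kraus operator that is a word in the letters. Let $\mathcal K(q,\alpha)$ list the branches that report $\alpha$. Then
$$A^q_\alpha=\sum_{w\in\mathcal K(q,\alpha)}w^\dagger w$$
is a POVM for every choice of the $D_i$.

The *block* of a game spells and checks $wv^\dagger$ for every losing tuple $(q,q',\alpha,\alpha')$, every $w\in\mathcal K(q,\alpha)$ and every $v\in\mathcal K(q',\alpha')$. These are words because the letters are Hermitian. The block also checks $\ell_4\ell_5$, which always vanishes, so that it is nonempty.

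Concatenate the blocks, and append zeros if the list is finite. Let $\beta$ be the code of this program and $T_i$ the position where block $i$ ends.

**Proposition 4.** *There is an absolute rational constant $c>0$ with the following properties.*

*(a) If every game in the list is perfect, then $P(\beta)=4$.*

*(b) If $\Delta(\psi)\ge4-c\,2^{-48T_i}$, then $G_i$ can be won with probability at least $7/8$ using a pure state of entanglement entropy $E(\psi)$.*

The proof is in Appendix E.

## VI. Limitations on key agreement

### A. Uncomputability

*Proof of Theorem 1.* Continuity was shown in Section V B, and $P\le4$ follows from (3). Apply Proposition 4 to the list consisting of $G_M$ alone. Its code $\beta_M$ is a rational computable from $M$, and so is $\delta_M=c\,2^{-48T_1}$.

If $M$ halts, part (a) gives $P(\beta_M)=4$. Otherwise $G_M$ cannot be won with probability $7/8$. Part (b) then gives $\Delta(\psi)<4-\delta_M$ for every $\psi$, and Proposition 1 finishes the proof. ∎

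*Proof of Corollary 1.* An approximation of $P(\beta_M)$ to within $\delta_M/3$ decides whether $M$ halts. If the listed upper bounds always had infimum $P(\beta)$, then a bound below $4$ would appear at $\beta_M$ exactly when $M$ does not halt. The nonhalting machines would then be recursively enumerable, which they are not. ∎

**Remark 1.** Theorem 1 extends to conference key over multiplex channels with any fixed number of users. Let each use also supply four ebits between Alice and every additional user. Merging everyone except Bob bounds the conference capacity by $P(\beta)$. Alice attains this rate by forwarding the key to the other users with one-time pads.

### B. Block length

*Proof of Theorem 2.* By enlarging $\varphi$, assume that it is positive and increasing. For a list of games, put
$$\delta_i=c\,2^{-48T_i},\qquad m_i=\lceil(21/\delta_i)^2\rceil,\qquad d_i=2^{768\varphi(m_{i+1})}.$$
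Let $v_i$ be the best winning probability for $G_i$ in local dimension $d_i$. It can be approximated to any accuracy by a finite search.

By Kleene's recursion theorem there is a computable sequence of machines $M_1,M_2,\dots$ that behave as follows, with $G_i=G_{M_i}$. Machine $M_i$ constructs $G_1,\dots,G_{i+1}$ and computes $v_i$ to within $1/16$. It halts if the result is at most $5/8$, and loops otherwise. A similar self-reference is used in Ref. [13].

If $M_i$ did not halt, we would have $v_i\le1/2$, which would make it halt. So every $M_i$ halts. Consequently every $G_i$ is perfect and $v_i\le11/16$. The code $\beta$ of this list is computable, and $P(\beta)=4$.

We claim that
$$\Delta(\psi)\ge4-\delta_i\quad\Longrightarrow\quad E(\psi)>12\varphi(m_{i+1}).$$
Otherwise Proposition 4(b) gives a strategy that wins $G_i$ with probability at least $7/8$ and has entropy at most $12\varphi(m_{i+1})$. By Markov's inequality, its Schmidt probabilities below $1/d_i$ have total weight at most $1/64$. Removing them changes the state by at most $1/8$ in trace distance. This gives $v_i\ge3/4$, a contradiction.

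Now let $m_i\le m<m_{i+1}$, and take an $(n,K,1/m)$ protocol of rate at least $4-1/m$. Choose a use uniformly at random, and a branch according to its probability. By (2) and $h(\varepsilon)\le2\sqrt\varepsilon$, the resulting state satisfies
$$\mathbb E\,[4-\Delta(\psi)]\le7/\sqrt m,\qquad\mathbb E\,E(\psi)\le4n .$$
Both random variables are nonnegative. By Markov's inequality, some $\psi$ has $4-\Delta(\psi)\le21/\sqrt m\le\delta_i$ and $E(\psi)\le12n$. The claim gives $n>\varphi(m_{i+1})\ge\varphi(m)$. ∎

The claim also shows that, for this one instrument, no finite ancilla attains the supremum in Proposition 1.

### C. Rounds of feedback

Theorem 3 is proved in Appendix F. The proof uses only the fact that the linear system has no solution in scalars $\pm1$. It therefore also applies to the relay of the single equation $3g_1+4g_2=5g_3$. Taking $g_1,g_2$ to be anticommuting Pauli matrices solves this equation, so that small relay has capacity $4$ and cannot attain it in any fixed number of rounds.

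## VII. Discussion

Computable converse bounds for multiplex channels cannot be refined into a convergent scheme that covers every two-user relay of the size considered here. The difficulty is not caused by noise, since the links are perfect and the eavesdropper learns only public announcements. It comes from the entanglement that the users can store and feed back.

The results have three limitations. First, we prove that the function $P$ is uncomputable, but we do not exhibit one computable $\beta$ for which $P(\beta)$ is an uncomputable number. Second, the gaps $\delta_M$ are very small. They cannot be bounded away from zero, because by continuity a finite table approximates $P$ to any fixed accuracy. Third, our relays are artificial, and nothing here limits the analysis of a particular optical design.

It remains open whether a computable parameter with uncomputable capacity exists, whether unitary gates of a fixed dimension behave in the same way, and how far the number 40 can be reduced.

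## Appendix A: Proof of Proposition 1

Refine every local operation into Kraus operators and condition on all outcomes, including those that the protocol does not reveal. The state in each branch is pure. Local steps do not increase the average entanglement entropy, and the $i$th use increases it by $\mathbb E\,\Delta(\psi_i)$. In particular, $\mathbb E\,E(\psi_i)\le(i-1)\sup\Delta$.

By convexity, the final state $\omega$ has relative entropy of entanglement $E_R(\omega)\le\sum_i\mathbb E\,\Delta(\psi_i)$. The privacy test gives $(1-\varepsilon)\log K\le E_R(\omega)+h(\varepsilon)$ [1, proof of Theorem 4]. This proves the first inequality in (2), and hence $P\le\sup\Delta$.

For achievability, fix $\psi$ with $\Delta(\psi)>0$. Entanglement dilution [22] turns $mE(\psi)+o(m)$ ebits into $\psi^{\otimes m}$. After $m$ uses, entanglement concentration returns $m(E(\psi)+\Delta(\psi))-o(m)$ ebits. Both steps have vanishing error as $m\to\infty$.

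The initial stock of ebits costs $O(m)$ uses on a product input of positive gain. Repeat the cycle $N$ times, let $m\to\infty$, and then let $N\to\infty$. The rate of ebits, and therefore of key, tends to $\Delta(\psi)$. ∎

## Appendix B: Proof of Proposition 2

**(a)** Let $\rho$ be Bob's reduced state. After Alice's copy test for $f$, and apart from the three ebits, his state is $\bigoplus_t\rho_t$ with
$$\rho_t=\tfrac12\big(\rho+t\,\mathrm{Tr}_{AA'}(f|\psi\rangle\langle\psi|)\big).$$
By Pinsker's inequality, the gain of this test is
$$
3+H(t|BB')=4-D\Big(\bigoplus_t\rho_t\,\Big\|\bigoplus_t\rho/2\Big)\le4-\tfrac12d_f^2.\tag{8}
$$
It equals $4$ when $d_f=0$. Bob's tests are symmetric.

In the parity test, measuring $x$ and $y$ is local and does not increase the average entanglement. Lemma 1, applied in each branch with $x=y$, bounds the total gain by $3p_{\rm fail}+4(1-p_{\rm fail})$. Averaging over the tests gives (3). Product inputs have positive gain, so Proposition 1 applies.

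**(b)** Let $(g_x)$ be a solution on $\mathbb C^N$, let $\Phi$ be the maximally entangled vector, and put $\Pi^x_a=(1+ag_x)/2$. Take
$$
\psi=\frac1k\sum_{x,a,y,b}|x,a\rangle|y,b\rangle\otimes\big(\Pi^x_a\otimes(\Pi^y_b)^{\mathsf T}\big)\Phi .
$$
This is the image of $\Phi$ under local isometries, and so is the state conditioned on any $(x,y)$. Measuring $x$ and $y$ therefore costs no entanglement. When $x=y$, we have $a=b$ with certainty. So the parity test has gain $4$.

Each test function satisfies $\sum_{x,a}f(x,a)\Pi^x_a=0$, which gives $d_f=0$. Thus $\Delta(\psi)=4$.

**(c)** By (3), $p_{\rm fail}=O(\delta)$ and $d_f=O(\delta^{1/2})$. Let $\Pi_x$ and $\Pi'_x$ project onto the value $x$ of Alice's and Bob's index registers. Let $Z_A$ and $Z_B$ be the observables $a$ and $b$.

The test $f_x$ shows that Bob's marginals of $\psi$ and of $\sqrt k\,\Pi_x\psi$ differ by $O(\delta^{1/2})$ in trace norm. We use Uhlmann's theorem together with the Powers–Størmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$ for positive operators [23]. They give unitaries $U_x$ on $AA'$, and symmetrically $U'_x$ on $BB'$, such that
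$$
\|(U_x-\sqrt k\,\Pi_x)\psi\|+\|(U'_x-\sqrt k\,\Pi'_x)\psi\|=O(\delta^{1/4}).\tag{9}
$$

Define the involutions $g_x=U_x^\dagger Z_AU_x$ and $g'_x=U_x'^\dagger Z_BU'_x$. Operators of different users commute, so (9) gives $\|(U_xU'_x-k\Pi_x\Pi'_x)\psi\|=O(\delta^{1/4})$. Therefore
$$
\|(g_x-g'_x)\psi\|=\|(Z_A-Z_B)U_xU'_x\psi\|\le2k\sqrt{p_{\rm fail}}+O(\delta^{1/4})=O(\delta^{1/4}).\tag{10}
$$
Alice's marginals of $g_x\psi$ and $g'_x\psi$ are $g_x\sigma^2g_x$ and $\sigma^2$. By (10) and Powers–Størmer, $\|[g_x,\sigma]\|_2=O(\delta^{1/8})$.

Finally, $kf_R=\sum_xc_x\,kZ_A\Pi_x-c_0$. Hence (9) gives
$$\|\mathrm{Tr}_{AA'}(R(g)|\psi\rangle\langle\psi|)\|_1\le k\,d_{f_R}+O(\delta^{1/4})=O(\delta^{1/4}).$$
Combining this with (10),
$$\|R(g)\|_\sigma^2=\langle\psi|R(g)\otimes R(g')|\psi\rangle+O(\delta^{1/4})=O(\delta^{1/4}).\qquad∎$$

## Appendix C: Proof of Lemma 2

All unknowns are involutions. We implement four kinds of relation by linear equations.

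*Anticommutation.* Introduce $c$ with $3a+4b=5c$. Squaring gives $\{a,b\}=0$. Conversely, if $a$ and $b$ anticommute, then $(3a+4b)/5$ is an involution. This costs one unknown.

*Commuting products.* Introduce $c$ and four unknowns subject to
$$2h_{uv}=ua+vb+uvc-1\qquad(u,v=\pm1).$$
The identities $h_{uv}^2=1$ read
$$uv(\{a,b\}-2c)+v(\{a,c\}-2b)+u(\{b,c\}-2a)=0 .$$
They hold for all four sign choices, so each bracket vanishes. Now $c=\{a,b\}/2$ commutes with $a$. The second bracket then gives $b=ac=ca$, and thus $c=ab=ba$. Conversely, if $c=ab=ba$, then $(1+h_{uv})/2=(1+ua)(1+vb)/4$ is a projection. This costs five unknowns.

*Conjugation.* Let $X',Z'$ be an anticommuting pair, shared by all conjugation relations, and put $Z'_\pm=(1\pm Z')/2$. To impose $a'=gag$, introduce the commuting products of both $X'$ and $Z'$ with each of $a,a',g$. Introduce also
$$\tilde a=Z'_+a-Z'_-a',$$
which is linear in the unknowns now available, and require $\tilde a$ to anticommute with $X'g$. We have
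$$
\{\tilde a,X'g\}=Z'_+X'(ag-ga')+Z'_-X'(ga-a'g).
$$
If this vanishes, then $Z'_+X'Y=0$ for $Y=ag-ga'$, which commutes with $X'$ and $Z'$. Multiplying by $X'$ on the right gives $Z'_+Y=0$, and on the left gives $Z'_-Y=0$. Hence $Y=0$. Conversely, if $a'=gag$, Pauli matrices on an extra qubit satisfy all these equations.

*Words.* Take another anticommuting pair $X,Z$ and its commuting products with the original unknowns $g_i$. Introduce $\hat g_i=Z_+g_i+Z_-$. Put $T_1=X$ for the empty word. For each suffix $g_iw$ of a monomial, impose $T_{g_iw}=\hat g_iT_w\hat g_i$. By induction,
$$T_w=Z_+Xw+Z_-Xw^\dagger .$$
For each $F=\sum_w\lambda_ww$, impose the linear equation $\sum_w\lambda_wT_w=0$. It says that $Z_+XF+Z_-XF^\dagger=0$, which is equivalent to $F=0$ as before.

A solution of the polynomial equations therefore extends, after two qubits are adjoined, to a solution of the linear system. This proves (a).

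Every deduction above is algebraic. So each $F$ is a fixed finite combination of terms $w'Rw$, where $w,w'$ are words and $R$ belongs to the linear system. The coefficients of this combination are affine in the $\lambda_w$. Inequality (1) gives (b).

It remains to count the unknowns.

| Unknowns | Number, at most |
|---|---|
| Original unknowns and the $\hat g_i$ | $2n$ |
| The two anticommuting pairs | $6$ |
| Products with $X,Z$ | $10n$ |
| The $T_w$ for nonempty $w$ | $\Lambda$ |
| Products with $X',Z'$ | $10(n+\Lambda+1)$ |
| Two more for each conjugation | $2\Lambda$ |

The total is $22n+13\Lambda+16$. ∎

## Appendix D: Proof of Proposition 3

**(a)** Let the final check be at position $T$, and let the $D_i$ act on $\mathcal H$. For $0\le t\le T$, let *level* $t$ be $(\mathbb C^2)^{\otimes(T-t)}\otimes\mathcal H$. We work on the direct sum of the levels and define the variables as follows.

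- On level $t$, put $Q=\beta_t$ and $S=W_t$.
- For $1\le t\le T$, the operator $\Omega_{j_ts}$ maps level $t-1$ to level $t$ by applying $\langle s|$ to the first qubit. The other $\Omega_{js}$ vanish on level $t-1$.
- On level $T$, $\Omega_{00}$ is the identity and the other $\Omega_{js}$ vanish.
- $\Gamma_0$ projects onto level $0$.
- $\Gamma_1$ vanishes on level $0$ and embeds the sum of the other levels isometrically into it, acting trivially on $\mathcal H$. There is room because $\sum_{t\ge1}2^{T-t}<2^T$.

Since $j_T=8$, no $\Omega_{js}$ maps two levels into the same level, so (4) holds. Equation (5) follows from $25\beta_{t-1}=3j_t+\beta_t$ and $\beta_T=0$. Equation (6) follows from the recursion for $W_t$ and the vanishing of the checked words. Equation (7) holds because $\Gamma_s$ and $\Omega_{js}$ act trivially on $\mathcal H$.

It remains to write these contractions in the prescribed form. By the singular value decomposition, every contraction is the mean of two unitaries. Replace each complex matrix by its real form of twice the size, which preserves equations with real coefficients. Unitaries become orthogonal matrices. An orthogonal matrix is a product of two symmetric involutions, because a plane rotation is a product of two reflections. Lemma 2(a) now applies.

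**(b)** We may assume that $W=W_{T-1}$ is checked at position $T$. By Lemma 2(b) and (1), there is $e=O(T\eta)$ such that
$$\|Fw\|_\sigma\le e$$
whenever $F$ is the difference of the two sides of an equation in (4)–(7) and $w\in\mathcal W_{3T+2}$. All right factors used below lie in this set.

Let $V_t$ range over the $2^{t+1}$ products $\Omega_{j_ts_t}\cdots\Omega_{j_1s_1}\Gamma_{s_0}$.

*Step 1: only the programmed instruction carries weight.* Put $\mu=25\beta_{t-1}-3j$. By (5),
$$
\|(Q-\mu)\Omega_{js}V_{t-1}W\|_\sigma\le e+25\,\|(Q-\beta_{t-1})V_{t-1}W\|_\sigma .
$$
Also $\|(Q-\beta_0)V_0W\|_\sigma\le e$. For $j=j_t$ we have $\mu=\beta_t$, so induction gives $\|(Q-\beta_t)V_tW\|_\sigma\le26^te$.

For $j\ne j_t$ we have $|\mu|\ge2$. Since $Q$ is a contraction, $\|(Q-\mu)^{-1}\|\le1$. Hence
$$\|\Omega_{js}V_{t-1}W\|_\sigma\le26^te\qquad(j\ne j_t).\tag{11}$$

*Step 2: the total weight is preserved.* Let $N_t=\sum_{V_t}\|V_tW\|_\sigma^2$. Every seminorm in this sum and in (11) is at most $1$. By (4) and the Cauchy–Schwarz inequality, $N_0\ge\|W\|_\sigma^2-e$. In the same way, using (11) for the 16 pairs $(j,s)$ with $j\ne j_t$,
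$$N_t\ge N_{t-1}-2^t(1+16\cdot26^t)\,e .$$
Thus $\|W\|_\sigma^2\le N_T+O(52^Te)$.

*Step 3: $S$ holds the current word.* Let $b_t=\max_{V_t}\|SV_t-V_tW_t\|_\sigma$. If $t=0$ or $j_t=8$, then $b_t\le e$ by (6). Otherwise write $\ell=\ell_{j_t}$ and $V_t=\Omega V_{t-1}$. Then
$$
SV_t-V_tW_t=(S\Omega-\Omega\ell S)V_{t-1}+\Omega\ell\,(SV_{t-1}-V_{t-1}W_{t-1})+\Omega\,[\ell,V_{t-1}]\,W_{t-1}.
$$
The commutator expands into $t$ terms, each controlled by (7). So $b_t\le b_{t-1}+(t+1)e$, and therefore $b_t\le(t+1)^2e$.

Finally, $j_T=8$, and the last equation in (6) gives
$$\|V_TW\|_\sigma\le\|\Omega_{8s_T}SV_{T-1}\|_\sigma+b_{T-1}\le(T^2+1)e .$$
Hence $N_T\le2^{T+1}(T^2+1)e$. Step 2 now gives $\|W\|_\sigma^2=O(T\,52^T\eta)$. ∎

## Appendix E: Proof of Proposition 4

**(a)** Suppose first that the list is finite. On the tensor product of the spaces of the perfect strategies, let $O_\nu$ be the involution that measures the answer bit with index $\nu$. Adjoin a register of $N$ qubits, where $N$ exceeds every index in use.

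Let $D_1$ and $D_2$ be the Pauli operators $Z$ and $X$ on the first qubit. Let $D_3D_4$ be the cyclic shift that moves the first qubit to the end, written as a product of two reflections of the cycle. Let $D_5$ apply $O_\nu$ when the register ends in $10^\nu$ for an index $\nu$ in use, and the identity otherwise.

After $10^\nu$ has been loaded, the register ends in that string in every branch. Each $w\in\mathcal K(q,\alpha)$ is therefore a register operator tensored with $\Pi^q_\alpha$. So all checked words vanish. Propositions 3(a) and 2(b) give $P(\beta)=4$.

The code of an infinite list is the limit of the codes of its initial segments. The general case follows from the continuity of $P$.

**(b)** Put $T=T_i$ and $\delta=c\,2^{-48T}$. Proposition 2(c) gives an $\eta$-solution with $\eta=C\delta^{1/8}$.

Let the players share the bipartite vector whose matrix is $\sigma$. Its entanglement entropy is $E(\psi)$. Let them measure $A^q_\alpha$ and $(A^{q'}_{\alpha'})^{\mathsf T}$. The probability of the answers $(\alpha,\alpha')$ is
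$$
\mathrm{Tr}\big(\sigma A^q_\alpha\sigma A^{q'}_{\alpha'}\big)=\sum_{w\in\mathcal K(q,\alpha)}\ \sum_{v\in\mathcal K(q',\alpha')}\|w\sigma v^\dagger\|_2^2 .
$$

The losing tuples of $G_i$ contribute at most $T$ pairs $(w,v)$ in total, and each word has length at most $T$. For each pair,
$$\|w\sigma v^\dagger\|_2^2\le\|wv^\dagger\|_\sigma^2+2T\eta .$$
By Proposition 3(b), the losing probability is $O(T^252^T\eta)$, which is at most $C\,64^T\delta^{1/8}=Cc^{1/8}$. This is at most $1/8$ for a small enough absolute constant $c$. ∎

## Appendix F: Proof of Theorem 3

For a distribution $\pi$ of $(x,a,y,b)$, put
$$\lambda(\pi)=\frac1J\Big(p_{\rm fail}+\frac12\sum_f(\mathbb E_\pi f)^2\Big).$$
This function is convex. Since $d_f\ge|\mathbb E_\pi f|$, inequality (3) gives $\Delta\le4-\lambda(\pi)$ when $\pi$ is the distribution of the input in the computational basis.

Suppose $\lambda(\pi)=0$ and $(x,a)$ is independent of $(y,b)$. Then $x$ and $y$ are uniform, and $p_{\rm fail}=0$ forces $a$ to be a function of $x$. This function solves the linear system in scalars $\pm1$, which the equation $3g+4g'=5g''$ forbids. By compactness there is $\kappa>0$, independent of $\beta$, such that
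$$\lambda(\pi)+I(xa:yb)_\pi\ge\kappa\quad\text{for all }\pi.\tag{12}$$

*One batch.* Consider $n$ parallel uses on a pure state of entanglement $E$. Apply the uses one after another. Averaged over earlier outcomes, each input keeps its original distribution $\pi_j$. By convexity of $\lambda$, the total gain is at most $\sum_j(4-\lambda(\pi_j))$.

To make these distributions nearly product, let $s=\lceil\theta n\rceil$, where $\theta=\kappa/(2\kappa+2\log 2k)$. Order the uses at random, choose $t$ uniformly from $\{0,\dots,s-1\}$, and let $\mathcal I$ consist of the first $t$ uses. Suppose Bob measures and announces $(y,b)$ for the uses in $\mathcal I$.

By the Holevo bound, Bob's first $s$ outcomes have mutual information at most $E$ with Alice's system. By the chain rule, for a random $j\notin\mathcal I$, the information $I(x_ja_j:y_jb_j)$ conditioned on the announcement is on average at most $E/s$. By (12), the conditional distributions then have average $\lambda$ at least $\kappa-E/s$.

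Bob's measurement commutes with the uses outside $\mathcal I$. Made before them, it does not raise the average input entanglement. Made after them, it lowers the average output entanglement by at most $s\log2k$. The uses in $\mathcal I$ can be applied last and gain at most $4$ each. The gain of the original batch is therefore at most
$$
4n+s\log2k-(n-s)(\kappa-E/s)\le(4-\kappa/2)\,n+E/\theta+O(1).\tag{13}
$$

*Several batches.* Suppose the rate $4-\delta$ is achievable with batches of sizes $n_1,\dots,n_r$. Put $N_i=n_1+\dots+n_i$ and $n=N_r$. By (2), the total gain is at least $(4-\delta)n-o(n)$, and the average entanglement before batch $i$ is at most $4N_{i-1}$. No use gains more than $4$, so (13) implies
$$
\kappa n_i/2\le\delta n+4N_{i-1}/\theta+o(n).
$$
Thus $N_i\le C(N_{i-1}+\delta n)+o(n)$ for a constant $C\ge1$. Iterating from $N_0=0$ gives $1\le(2C)^r\delta$. The theorem follows with $c_1=1/(2C)$. ∎

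## References

[1] S. Das, S. Bäuml, M. Winczewski and K. Horodecki, "Universal limitations on quantum key distribution over a network," Phys. Rev. X **11**, 041016 (2021).

[2] H.-K. Lo, M. Curty and B. Qi, Phys. Rev. Lett. **108**, 130503 (2012); S. L. Braunstein and S. Pirandola, Phys. Rev. Lett. **108**, 130502 (2012).

[3] S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, Nat. Commun. **8**, 15043 (2017).

[4] S. Das, S. Bäuml and M. M. Wilde, Phys. Rev. A **101**, 012344 (2020).

[5] C. H. Bennett, A. W. Harrow, D. W. Leung and J. A. Smolin, "On the capacities of bipartite Hamiltonians and unitary gates," IEEE Trans. Inf. Theory **49**, 1895 (2003).

[6] W. Dür, G. Vidal, J. I. Cirac, N. Linden and S. Popescu, Phys. Rev. Lett. **87**, 137901 (2001).

[7] V. Singh and M. M. Wilde, "Two-way assisted quantum and secret-key capacities from bipartite state distillation," arXiv:2612.25102.

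[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101.

[9] D. Mestel, "Beware of Greeks bearing entanglement? Quantum covert channels, information flow and non-local games," arXiv:2202.02069.

[10] A. Bhattacharyya, A. Mehta and Y. Zhao, "On the undecidability of quantum channel capacities," arXiv:2601.22471.

[11] "The uncomputability of quantum capacity," arXiv:2612.19998.

[12] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[14] H. Fu, C. A. Miller and W. Slofstra, "The membership problem for constant-sized quantum correlations is undecidable," arXiv:2101.11087.

[15] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," arXiv:1909.02479.

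[16] T. S. Cubitt, D. Pérez-García and M. M. Wolf, "Undecidability of the spectral gap," Nature **528**, 207 (2015).

[17] G. Higman, Proc. R. Soc. A **262**, 455 (1961); W. Slofstra, J. Amer. Math. Soc. **33**, 1 (2020).

[18] R. Jain, A. Pereszlényi and P. Yao, "A parallel repetition theorem for entangled two-player one-round games under product distributions," arXiv:1311.6309.

[19] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," arXiv:1210.6367.

[20] K. Ball, E. A. Carlen and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," Invent. Math. **115**, 463 (1994).

[21] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[22] C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher, Phys. Rev. A **53**, 2046 (1996).

[23] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).
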